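\documentclass[a4paper,10pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[english]{babel}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\title{The price of marginalism in Network Games with locally known worths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The bidding mechanisms for the Shapley value, the Myerson value and the $\alpha$-component-wise egalitarian Myerson value require each player to know the worth of groups to which she does not belong. We ask how much of these values can be delivered when a worth is known only to those who generate it, and coalitions can collude with side payments and withhold output. The $n$ players are risk neutral and can jointly deposit at most $\lambda$. Games are monotonic and component additive, the worth of the whole network is public and equal to one, and output is produced once and observed. For every connected network and $\lambda\ge 1/(n-1)$, we construct a collusion-proof mechanism with one bid per player that pays, in expectation, exactly the fraction
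\[
\frac{1}{1-\alpha+\alpha(1+\lambda)\ln(1+1/\lambda)}
\]
of the value. For fixed $\lambda>0$, this is the best fraction that any mechanism can guarantee to all players, in the limit as the maximum degree grows. Without deposits, the best fraction on complete networks and stars is $1/(1+\alpha(\ln n+O(1)))$. Our mechanism reaches this rate by paying a basic income, whereas payoffs exactly proportional to the value allow at most $1/(1+\alpha(n-2)/2)$.
\end{abstract}

\section{Introduction}
The Myerson value \cite{Myerson,JW} rewards a player according to what would be produced with and without her in networks that never form. The component-wise equal division rule needs only the worth of the network that does form. Borkotokey, Goala, Kakoty and Boruah \cite{BGKB} study the convex combination that puts weight $\alpha$ on the first rule. This $\alpha$-component-wise egalitarian Myerson value, or $\alpha$-CEM value, is the network counterpart of the egalitarian Shapley value of \cite{Joosten}. They support it by a bidding mechanism, with the aim of identifying what moves players from marginalism towards solidarity. Their mechanism descends from those of \cite{PCW} for the Shapley value, \cite{Slikker} for network games and \cite{BFJ} for the egalitarian Shapley values; see \cite{FKNR} for a recent related mechanism. In these mechanisms the whole game is common knowledge. Consequently every $\alpha$ is implemented at no cost, and the theory offers no efficiency reason to prefer one $\alpha$ to another.

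It is more plausible that a player knows only the worths of networks that contain her. A country on a trade corridor knows what the routes through its territory can earn, but has to take its partners' word for what a route around it would earn. The partners have a common interest in exaggerating, and the ability to make binding agreements is the premise of the cooperative model. Their claim can be tested only by letting them produce without her, which wastes worth. Marginalism therefore has a price.

In this paper we determine that price, asymptotically, on networks with a player of large degree. We consider risk-neutral players and monotonic, component additive games in which the worth of the whole network is public and equal to one. Coalitions can coordinate their actions, make side payments and withhold output. The designer commits to a mechanism with any number of rounds. Production takes place once, its result is observed, and the players can lose at most a total deposit $\lambda$. The \emph{price} is the infimum of $1/\rho$ over collusion-proof mechanisms that give every player, in expectation and in every game, at least the fraction $\rho$ of her $\alpha$-CEM payoff. Our main result, Theorem~\ref{thm:main}, shows that for fixed $\lambda>0$ the price converges to
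\[
1+\alpha\Big[(1+\lambda)\ln\Big(1+\frac1\lambda\Big)-1\Big]
\]
as the maximum degree grows. Without deposits, it lies between $1+\alpha(\ln n-\frac32)$ and $1+\alpha\ln n$ on complete networks and stars. On complete networks these results apply in particular to the Shapley value and the egalitarian Shapley values.

The upper bounds hold on every connected network and come from a new bidding mechanism (Theorem~\ref{thm:mech}). Each player bids once, using a single worth that she knows. When output is not withheld, all Bayes--Nash equilibria give the same payoffs, whatever the prior. Two further results explain the design. Mechanisms of the traditional kind, which only transfer cash and assign ownership, have a price at least of order $\alpha$ times the maximum degree, even with unlimited cash (Theorem~\ref{thm:own}). The same holds, without deposits, for mechanisms that pay a fixed multiple of the value (Theorem~\ref{thm:exact}). On a complete network without deposits, even a designer who cares only about Myerson payoffs thus lowers the price from linear to logarithmic by allowing a basic income.

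Several ingredients have precedents. Sequential demands in a random order lead to the Shapley value under complete information in \cite{Winter,DC}. Random audits that reward a verified claim appear in \cite{BS,MP}. The logarithmic lottery that we use resembles the random prices of \cite{BSch}, and a harmonic lower bound for a different problem, truthful cost sharing, is proved in \cite{DMRS}. The restrictiveness of collusion in quasi-linear environments is known from \cite{GL,Schummer}, and the first step in the proof of Theorem~\ref{thm:own} is in their spirit. Coalitional manipulations of the Shapley value are studied axiomatically in \cite{BH}. The theory initiated in \cite{Myerson84} defines new values relative to a prior, whereas we keep the value fixed and ask how much of it can be delivered. We know of no earlier sharp bound for this question.

Section~\ref{sec:2} sets out the model. Section~\ref{sec:3} states the axioms and the main theorem and proves the lower bounds. Section~\ref{sec:4} presents the bidding mechanism, and Section~\ref{sec:5} concludes.

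\section{Model Formulation}\label{sec:2}
Our notation for networks follows \cite{JW,BGKB}. We write $t^+=\max\{t,0\}$ and $1/0=\infty$.
\begin{itemize}
\item \textit{Players and networks}\newline
The player set is $N=\{1,\dots,n\}$ with $n\ge3$. A network $h$ is a set of links $ij$. Its non-isolated players form the set $N(h)$, its components form the set $C(h)$, and $h|_S$ consists of its links inside $S\subseteq N$. Since the values below are defined component by component, we fix a connected network $g$ with $N(g)=N$. Its maximum degree is denoted by $d$, so $2\le d\le n-1$.

\item \textit{Network games}\newline
A component additive game $v$ assigns a worth $v(h)$ to each nonempty connected $h\subseteq g$, and the worth $v(g')=\sum_{h\in C(g')}v(h)$ to any $g'\subseteq g$. Our domain $\mathbb D$ consists of the nonnegative component additive games with
\[
v(g)=1\qquad\text{and}\qquad v(g|_S)\le v(g|_T)\quad\text{whenever }S\subseteq T.
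\]
It is convex, and it contains the nonnegative zero monotonic games of \cite{BGKB} with $v(g)=1$.

\item \textit{The values}\newline
Given an order of $N$, let $P_i$ consist of $i$ and her predecessors. With the expectation taken over a uniformly random order, the Myerson value and the $\alpha$-CEM value, $\alpha\in[0,1]$, are
\[
Y_i^{MV}(v)=\mathbb E\big[v(g|_{P_i})-v(g|_{P_i\setminus i})\big],\qquad
Y_i^{\alpha}(v)=\alpha Y_i^{MV}(v)+\frac{1-\alpha}{n}.
\]
On $\mathbb D$, both are nonnegative and sum to one.

\item \textit{Mechanisms}\newline
A mechanism gives each player a set $A_i$ of plans. A profile of plans $a$ and a random state $\omega$ determine a network $G(a,\omega)\subseteq g$. Each component $h$ of $G$ then delivers an observable amount $y_h\in[0,v(h)]$, and whatever is not delivered is lost. Player $i$ obtains the net payoff $z_i(a,\omega,y)$ and is risk neutral. The sets $A_i$, the law of $\omega$ and the measurable maps $G$ and $z$ do not depend on $v$.

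A plan may be a complete strategy in any extensive form, and $\omega$ may include private randomizing devices. Thus several rounds, private messages and mixed strategies are all covered.

\item \textit{Behaviour}\newline
A behaviour $\sigma$ prescribes a plan $\sigma_i(v)$ for every $i\in N$ and $v\in\mathbb D$, and prescribes that every component delivers its full worth. The resulting expected payoff of $i$ is $x_i(v)$, and $x_S(v)=\sum_{i\in S}x_i(v)$.

\item \textit{The loss function}\newline
For $\lambda\ge0$, $t\ge0$ and $k>0$, put
\begin{equation}\label{eq:F}
F(t)=\frac{(1-\lambda t)^+}{1+t},\qquad
\Lambda(\lambda,k)=\int_0^kF(t)\,dt=(1+\lambda)\ln(1+M)-\lambda M,
\end{equation}
where $M=\min\{k,1/\lambda\}$. Thus $\Lambda(0,n-1)=\ln n$. For $\lambda\ge1/k$, the number $\Lambda(\lambda,k)$ equals
\[
\Lambda(\lambda)=(1+\lambda)\ln(1+1/\lambda)-1.
\]
\end{itemize}

\begin{example}
Let $g=\{12,23\}$, $v(\{12\})=0$ and $v(\{23\})=v(g)=1$. Up to labels and scale, this is the larger component in Example 1 of \cite{BGKB}, and $Y^{MV}(v)=(0,\frac12,\frac12)$. If players $1$ and $2$ act as though their link were worth $1$, the Myerson value becomes $(\frac16,\frac23,\frac16)$. Under $Y^\alpha$, each of them gains $\alpha/6$. All networks containing player $3$ have the same worth in the two games. As long as $g$ forms, she cannot discover the pretence.
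\end{example}

\section{Characterization}\label{sec:3}
The following axioms concern a mechanism together with a behaviour. Fix $\lambda\ge0$.

\begin{axiom}\textbf{Local Knowledge}:
If $v(h)=v'(h)$ for all connected $h$ with $i\in N(h)$, then $\sigma_i(v)=\sigma_i(v')$.
\end{axiom}
\begin{axiom}\textbf{Collusion-proofness}:
Let $v\in\mathbb D$ and $S\subseteq N$, and let the players outside $S$ follow $\sigma(v)$. Then $S$ cannot obtain an expected total payoff above $x_S(v)$ by changing its members' plans and the deliveries of components whose players all belong to $S$.
\end{axiom}
\begin{axiom}\textbf{Limited Liability}:
In every outcome, $z_i\ge-\lambda/n$ for all $i\in N$.
\end{axiom}
\begin{axiom}\textbf{Feasibility}:
In every outcome, $\sum_{i\in N}z_i\le\sum_{h\in C(G)}y_h$.
\end{axiom}

\begin{definition}
A mechanism with a behaviour is \emph{$\lambda$-admissible} if it satisfies the four axioms. It \emph{guarantees} $\rho>0$ if $x_i(v)\ge\rho Y_i^\alpha(v)$ for all $i\in N$ and $v\in\mathbb D$. The \emph{price} $\Pi(g,\alpha,\lambda)$ is the infimum of $1/\rho$ over all $\rho$ guaranteed by $\lambda$-admissible mechanisms.
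\end{definition}

\begin{theorem}\label{thm:main}
For every connected network $g$ with $n\ge3$ players and maximum degree $d$, every $\alpha\in[0,1]$ and every $\lambda\ge0$,
\begin{equation}\label{eq:main}
1+\alpha\Big(1-\frac{5}{\ln(d+1)}\Big)\Lambda(\lambda,d)\ \le\ \Pi(g,\alpha,\lambda)\ \le\ 1+\alpha\Lambda(\lambda,n-1).
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item If $\lambda\ge1/d$, then
\[
1+\alpha\Big(\frac{d}{d+1}\Lambda(\lambda)-\frac{2}{\sqrt{\lambda d}}\Big)\le\Pi(g,\alpha,\lambda)\le1+\alpha\Lambda(\lambda).
\]
\item If $d=n-1$, then $1+\alpha(\ln n-\frac32)\le\Pi(g,\alpha,0)\le1+\alpha\ln n$.
\end{enumerate}
\end{theorem}
\noindent On complete networks and stars, Eq.(\ref{eq:main}) determines $\Pi-1$ up to a factor that tends to one as $n$ grows, uniformly in $\alpha$ and $\lambda$. Table~\ref{tab:1} illustrates part (i).

\begin{table}[h!]
\begin{center}
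\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\alpha=0$ & $\alpha=1/4$ & $\alpha=1/2$ & $\alpha=1$\\ \hline
$\lambda=0.1$ & 1 & 0.710 & 0.550 & 0.379\\ \hline
$\lambda=1$ & 1 & 0.912 & 0.838 & 0.721\\ \hline
$\lambda=10$ & 1 & 0.988 & 0.976 & 0.954\\ \hline
\end{tabular}
\end{center}
\caption{The best guarantee in the limit of large maximum degree.}\label{tab:1}
\end{table}

The lower bounds rest on two propositions. The first limits the reward for a higher claim by what the claimants lose when it is tested.

\begin{proposition}\label{prop:stake}
Consider a $\lambda$-admissible mechanism and $J\subseteq N$. Let $v,v'\in\mathbb D$ satisfy $v\le v'$ and agree on every connected network that contains a member of $J$. Let $G$ be the random network formed under $\sigma(v')$, and let $E$ be the event that $v(h)<v'(h)$ for some $h\in C(G)$. Then
\begin{align}
x_N(v)&\le x_N(v'),\label{eq:down}\\
x_{N\setminus J}(v')-x_{N\setminus J}(v)&\le\mathbb E\big[(v'(G)+\lambda)\mathbf 1_E\big].\label{eq:up}
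\end{align}
\end{proposition}
\begin{proof}
In the game $v'$, the coalition $N$ can play $\sigma(v)$ and deliver $v(h)$ in each component $h$. It then obtains $x_N(v)$, so Collusion-proofness gives Eq.(\ref{eq:down}).

In the game $v$, let $S=N\setminus J$ play the plans prescribed at $v'$ and deliver in full. By Local Knowledge, the profile played is $\sigma(v')$. Outside $E$, the deliveries and payoffs are the same as in the game $v'$. On $E$, the coalition obtains at least $-\lambda|S|/n$ by Limited Liability. In the game $v'$ it would have obtained at most $v'(G)+\lambda|J|/n$, by Feasibility and Limited Liability. Hence the deviation yields at least $x_S(v')-\mathbb E[(v'(G)+\lambda)\mathbf 1_E]$. By Collusion-proofness, this is at most $x_S(v)$.
\end{proof}

Next we construct a game in which a test that leaves out more players checks more claims but wastes proportionately more worth. Let $L\subseteq N$ and $\varepsilon\in(0,1]$. Let $\mathcal W$ be a nonempty family of coalitions that is closed under supersets and in which any two members intersect. For connected $h\subseteq g$ and $j\in L$, put $m(h)=|L\setminus N(h)|$ and
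\begin{equation}\label{eq:games}
v^*(h)=\begin{cases}F(\varepsilon m(h))&\text{if }N(h)\in\mathcal W,\\0&\text{otherwise,}\end{cases}
\qquad
v^j(h)=\begin{cases}v^*(h)&\text{if }j\in N(h),\\0&\text{otherwise.}\end{cases}
\end{equation}
In each of these games, at most one component of any network has positive worth, and that worth does not fall when links are added. Since $F(0)=1$, the games belong to $\mathbb D$. Player $j$ is indispensable in $v^j$, but she cannot distinguish $v^j$ from $v^*$.

\begin{proposition}\label{prop:test}
Let $K=\sum_{j\in L}Y_j^{MV}(v^j)$. If a $\lambda$-admissible mechanism guarantees $\rho$, then
\[
1/\rho\ge1+\alpha\varepsilon(K-1).
\]
\end{proposition}
\begin{proof}
Let $G$ be formed under $\sigma(v^*)$ and put $X=x_N(v^*)$. The guarantee and Feasibility give $\rho\le X\le\mathbb E[v^*(G)]$. Let $E_j$ be the event that $G$ has a component of positive $v^*$-worth that does not contain $j$. Apply Proposition~\ref{prop:stake} to $v^j\le v^*$ with $J=\{j\}$. Adding its two inequalities, we obtain
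\begin{equation}\label{eq:one}
x_j(v^j)\le x_j(v^*)+\mathbb E\big[(v^*(G)+\lambda)\mathbf 1_{E_j}\big].
\end{equation}
If $v^*(G)=0$, no $E_j$ occurs. Otherwise $G$ has exactly one component $h$ of positive worth, and exactly $m=m(h)$ of the events $E_j$, $j\in L$, occur. In that case Eq.(\ref{eq:F}) gives
\[
m\big(F(\varepsilon m)+\lambda\big)=\frac{(1+\lambda)m}{1+\varepsilon m}=\frac{1-F(\varepsilon m)}{\varepsilon}.
\]
So in both cases $\sum_{j\in L}(v^*(G)+\lambda)\mathbf 1_{E_j}\le(1-v^*(G))/\varepsilon$. Summing Eq.(\ref{eq:one}) over $L$, we get
\[
\sum_{j\in L}x_j(v^j)+\sum_{i\notin L}x_i(v^*)\le X+\frac{1-X}{\varepsilon}\le\rho+\frac{1-\rho}{\varepsilon},
\]
where the last step uses $X\ge\rho$ and $\varepsilon\le1$. By the guarantee, the left-hand side is at least $\rho(1-\alpha+\alpha K)$. Hence $\rho\alpha\varepsilon(K-1)\le1-\rho$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
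The upper bounds follow from Theorem~\ref{thm:mech}, whose proof does not use the results of this section.

For the lower bounds, let $c$ be a player of degree $d$, let $L$ be her set of neighbours, and let $\mathcal W$ consist of the coalitions containing $c$. In the game $v^j$, player $j$ contributes nothing if she precedes $c$. If she follows $c$ and precedes exactly $m$ members of $L$, she contributes $F(\varepsilon m)$. The latter event has probability $\frac1{d+1}\cdot\frac{d-m}{d}$. Therefore
\begin{equation}\label{eq:K}
K=\sum_{m=0}^{d-1}\frac{d-m}{d+1}F(\varepsilon m).
\end{equation}
For $\lambda=0$, $d=n-1$ and $\varepsilon=1$, this gives $K=\sum_{k=1}^n\frac1k-1\ge\ln n-\frac12$. Proposition~\ref{prop:test} then yields (ii).

In general, write $\Lambda=\Lambda(\lambda,d)$ and $M=\min\{d,1/\lambda\}$, and choose
\[
\varepsilon=\frac{M}{\sqrt{(1+M)d}}\le\sqrt{\frac Md}\le1.
\]
The function $\Phi(t)=F(t)(1-t/(\varepsilon d))^+$ is nonincreasing and vanishes for $t\ge\varepsilon d$. Also, $tF(t)\le M/(1+M)$ on $[0,M]$. Hence
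\[
\frac{d+1}{d}\,\varepsilon K=\varepsilon\sum_{m=0}^{d-1}\Phi(\varepsilon m)\ge\int_0^\infty\Phi(t)\,dt
\ge\int_0^MF(t)\Big(1-\frac{t}{\varepsilon d}\Big)dt
\ge\Lambda-\frac{M^2}{(1+M)\varepsilon d}=\Lambda-\varepsilon.
\]
By Proposition~\ref{prop:test},
\begin{equation}\label{eq:lower}
\Pi(g,\alpha,\lambda)\ge1+\alpha\Big(\frac{d}{d+1}\Lambda-2\varepsilon\Big).
\end{equation}
If $\lambda\ge1/d$, then $\Lambda=\Lambda(\lambda)$ and $\varepsilon\le1/\sqrt{\lambda d}$, which proves (i).

Finally, put $u=\ln(1+M)$. Since $\lambda\le1/M$, Chebyshev's integral inequality for two decreasing functions gives
\[
\Lambda\ge\int_0^M\frac{1-t/M}{1+t}\,dt\ge\frac u2.
\]
The quantity $M/(u\sqrt{1+M})=2\sinh(u/2)/u$ increases with $M$, and $M\le d$. Thus
\[
\frac{2\varepsilon}{\Lambda}\le\frac{4M}{u\sqrt{(1+M)d}}\le\frac{4d}{\sqrt{d(d+1)}\,\ln(d+1)}\le\frac4{\ln(d+1)}.
\]
As $1/(d+1)\le1/\ln(d+1)$, Eq.(\ref{eq:lower}) implies the lower bound in Eq.(\ref{eq:main}).
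\end{proof}

\begin{remark}
The lower bounds need less than the axioms provide.
\begin{enumerate}[(i)]
\item Only the coalitions $N$ and $N\setminus j$ deviate. Each of them jointly knows the entire game, so a prior cannot weaken their incentives.
\item In Eq.(\ref{eq:games}), the worth of a connected network depends only on its players. For complete $g$, these are monotonic, superadditive, zero-normalized TU games. Theorem~\ref{thm:main} therefore holds on that smaller domain for the Shapley value and the egalitarian Shapley values.
\item Side payments are not needed if $g$ is complete and the mechanism and behaviour are anonymous. It is enough to exclude jointly randomized deviations that strictly benefit every deviator. To see this, take $L=N$ and $\mathcal W=\{T:|T|>n/2\}$. The deviation behind Eq.(\ref{eq:up}) affects all members of $N\setminus j$ equally. The deviation behind Eq.(\ref{eq:down}) affects all players equally if they imitate $v^j$ for a uniformly drawn $j$. So Proposition~\ref{prop:test} still holds, with $K=\sum_{0\le m<n/2}F(\varepsilon m)$. This is at least the sum in Eq.(\ref{eq:K}), because $F$ is nonincreasing and the weights there are at most one and total $(n-1)/2$.
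\end{enumerate}
\end{remark}

In the bidding mechanisms of \cite{PCW,Slikker,BFJ,BGKB}, a player receives cash and possibly the worth of a group to which she belongs. We speak of an \emph{ownership mechanism} if the expected payoff of each player $i$ at each profile $a$ has the form
\[
t_i(a)+\sum_{h\text{ connected},\ i\in N(h)}s_{ih}(a)\,v(h),
\]
with arbitrary real coefficients. Equal division is such a mechanism, and it guarantees $1/(1-\alpha+\alpha n)$. When $d=n-1$, the next result shows that no collusion-proof ownership mechanism under Local Knowledge improves on this by more than a factor $2n/(n-1)$.

\begin{theorem}\label{thm:own}
Let an ownership mechanism satisfy Local Knowledge, Collusion-proofness with respect to changes of plans, and $x_N(v)\le1$ on $\mathbb D$. No limit on liability is imposed. If it guarantees $\rho$, then $1/\rho\ge1-\alpha+\alpha d/2$.
\end{theorem}
\begin{proof}
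Let $v,v'\in\mathbb D$ agree on the connected networks containing $j$. We first show that $x_j(v)=x_j(v')$. For a game $u$ on the segment from $v$ to $v'$, put
\[
\beta(u)=\sum_{i\in N}\ \sum_{h:\,i\in N(h)}s_{ih}(\sigma(u))\big(v'(h)-v(h)\big).
\]
The terms with $i=j$ vanish, and the plan of $j$ is constant on the segment. Divide the segment into $k$ equal steps, and let $u,u'$ be consecutive points. Each of the coalitions $S=N$ and $S=N\setminus j$ can induce $\sigma(u)$ at $u'$, and $\sigma(u')$ at $u$. Hence
\[
\beta(u)/k\le x_S(u')-x_S(u)\le\beta(u')/k
\]
for both coalitions. Subtracting, we get $|x_j(u')-x_j(u)|\le(\beta(u')-\beta(u))/k$. Summing over the steps gives $|x_j(v')-x_j(v)|\le(\beta(v')-\beta(v))/k$, and we let $k\to\infty$.

Now let $c$ have degree $d$ and neighbour set $L$. For connected $h$, let $\bar v(h)=1$ if $c\in N(h)$, let $\bar v^j(h)=1$ if $c,j\in N(h)$, and let these worths be zero otherwise. For $j\in L$ we have $Y_j^{MV}(\bar v^j)=\frac12$ and $x_j(\bar v)=x_j(\bar v^j)$. Thus $1\ge x_N(\bar v)\ge\rho(1-\alpha+\alpha d/2)$.
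\end{proof}

A guarantee allows some players to receive more than the fraction $\rho$ of their value. We next consider what happens when this is forbidden.

\begin{theorem}\label{thm:exact}
Let a $\lambda$-admissible mechanism satisfy $x(v)=\rho Y^\alpha(v)$ for all $v\in\mathbb D$, where $\rho>0$ is a constant.
\begin{enumerate}[(i)]
\item If $\alpha>0$, then $\rho<1$, however large $\lambda$ is.
\item If $\lambda=0$, then $1/\rho\ge1+\alpha(d-1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c$ have degree $d$ and neighbour set $L$. Take numbers $1=f_0\ge f_1\ge\dots\ge f_{d-1}>f_d=0$. For connected $h$, let $v'(h)=f_{|L\setminus N(h)|}$ if $c\in N(h)$, and $v'(h)=0$ otherwise. Let $J\subseteq L$ have size $m\in\{1,\dots,d-1\}$. Obtain $v_J$ from $v'$ by lowering to $f_{m+1}$ the worth of every connected $h$ with $c\in N(h)$ and $L\setminus N(h)=J$. Both games belong to $\mathbb D$, and they agree on the connected networks that meet $J$.

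In passing from $v'$ to $v_J$, the total marginal contribution of $J$ rises by $f_m-f_{m+1}$ in the orders in which $J$ comes last among $L\cup\{c\}$. It is unchanged in all other orders. The total of $N\setminus J$ falls by the same amount. Let $q_J$ be the probability that, under $\sigma(v')$, the component $h$ containing $c$ satisfies $L\setminus N(h)=J$. Then Eq.(\ref{eq:up}) gives
\[
\rho\alpha\,(f_m-f_{m+1})\Big/\binom{d+1}{m}\le q_J\,(f_m+\lambda).
\]
The events defining the $q_J$ are disjoint, so Feasibility gives $\rho=x_N(v')\le1-\sum_Jq_J(1-f_{|J|})$. Since $\binom dm/\binom{d+1}m=1-\frac m{d+1}$, we obtain
\[
\frac1\rho\ge1+\alpha\sum_{m=1}^{d-1}\Big(1-\frac m{d+1}\Big)\frac{(f_m-f_{m+1})(1-f_m)}{f_m+\lambda}.
\]
For (i), take $f_1=\dots=f_{d-1}=\frac12$. For (ii), take $f_m=\eta^m$ for $m<d$ and let $\eta\downarrow0$. The sum then tends to $\sum_{m=1}^{d-1}(1-\frac m{d+1})\ge\frac{d-1}2$.
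\end{proof}

\begin{remark}
Each of the four axioms is needed for the price to exceed one.
\begin{enumerate}[(i)]
\item Without Local Knowledge, let every player report the game. If all report the same $\hat v$, form $g$ and divide its delivery in the proportions $Y^\alpha(\hat v)$. Otherwise form no network. Truthful reporting is collusion-proof.
\item If only individuals can deviate, use the same rule with each player reporting the worths she knows. Every worth is reported at least twice, so a single liar creates a mismatch and obtains zero. This is the non-exclusive information argument of \cite{PS}.
\item Without Limited Liability, the price is at most $1+\alpha\Lambda(\lambda)$ for all large $\lambda$, and $\Lambda(\lambda)\to0$.
\item Without Feasibility, the designer can pay $1$ to everybody.
\end{enumerate}
\end{remark}

\section{A Bidding Mechanism}\label{sec:4}
In our mechanism each player claims a contribution and is rewarded for it only when the claim is tested. A test wastes worth, so the mechanism makes tests rare and their prize as large as possible: the claimant takes the output and all the deposits. Put
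\[
M=\min\{n-1,1/\lambda\},\qquad \ell=\ln(1+M),\qquad \tau=\frac{1-\lambda M}{1+M},\qquad \rho=\frac1{1+\alpha\Lambda(\lambda,n-1)}.
\]
The number $\tau$ is a level of worth below which no claim is rewarded. It is zero when $\lambda\ge1/(n-1)$ and equals $1/n$ when $\lambda=0$. In all cases,
\begin{equation}\label{eq:tau}
n\tau=1-\lambda M,\qquad \lambda+\tau=\frac{1+\lambda}{1+M}>0.
\end{equation}
We also fix a small fee rate $\gamma>0$, which makes false claims strictly unprofitable. It is chosen so that
\begin{equation}\label{eq:gamma}
(1+\gamma)\,n\big(1-e^{-\ell/n}\big)\le\ell,\qquad \gamma\le\tau+\frac{\lambda}{n(\lambda+2)}.
\end{equation}
This is possible because $1-e^{-t}<t$ for $t>0$. For any vector $b\in\mathbb R^N$ we write $b(S)=\sum_{i\in S}b_i$.

\medskip
\noindent\textbf{The bidding process:}
\begin{enumerate}
\item[\textbf{Stage 1.}] Every player deposits $\lambda/n$. An order of $N$ is drawn uniformly and announced. Let $T_i$ consist of $i$ and the players connected to her in $g|_{P_i}$.

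\item[\textbf{Stage 2.}] In this order, each player publicly announces a bid $b_i\ge0$ subject to $b(P_i)\le1-\tau$. A player with $T_i=\{i\}$ must bid zero.

\item[\textbf{Stage 3.}] A component $h$ of $g|_{P_i}$ is called \emph{active} if $b(N(h))>0$, and its \emph{quota} is then $\tau+b(N(h))$. Let $Q_i$ be the sum of the quotas of the active components of $g|_{P_i}$. The designer computes
\[
p_i=\frac{(1+\gamma)\rho\alpha b_i}{\lambda+Q_i},\qquad p=\sum_{i\in N}p_i,\qquad
r_i=\frac{\lambda p+\rho(1-\alpha)}{n}+\rho\alpha(\tau-\gamma b_i),\qquad r=\sum_{i\in N}r_i,
\]
where $p_i=0$ if $b_i=0$.

\item[\textbf{Stage 4.}] A lottery selects one of the following cases.
\begin{enumerate}
\item[\textbf{Case (a).}] With probability $p_i$, player $i$ is tested, and the active components of $g|_{P_i}$ form. If each delivers at least its quota, $i$ is paid $\lambda+Q_i$ and the others are paid nothing. Otherwise the deposits and the output are discarded.
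\item[\textbf{Case (b).}] With probability $r$, the network $g$ forms. The deposits are returned, and each $i$ obtains the share $r_i/r$ of the delivery.
\item[\textbf{Case (c).}] With probability $1-p-r$, no network forms and the deposits are returned.
\end{enumerate}
\end{enumerate}

Write $w(T)=(v(g|_T)-\tau)^+$. The \emph{sincere behaviour} is to bid, after any history,
\begin{equation}\label{eq:sincere}
b_i=\min\Big\{\big(w(T_i)-b(T_i\setminus i)\big)^+,\ 1-\tau-b(P_i\setminus i)\Big\}.
\end{equation}
That is, a player claims whatever part of $w(T_i)$ has not yet been claimed.

\begin{theorem}\label{thm:mech}
Let $g$ be connected, $\alpha\in[0,1]$, $\lambda\ge0$ and $\rho=1/(1+\alpha\Lambda(\lambda,n-1))$.
\begin{enumerate}[(i)]
\item The bidding mechanism with the sincere behaviour is $\lambda$-admissible. Under sincere play nothing is discarded.
\item For all $v\in\mathbb D$ and $i\in N$ we have $x_i(v)\ge\rho Y_i^\alpha(v)$. Equality holds if $\lambda\ge1/(n-1)$.
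\item Suppose that components deliver their full worth. Take any prior on $\mathbb D$ and any information structure in which each player knows at least the worths of the connected networks containing her. Then sincere bidding is a Bayes--Nash equilibrium. Every Bayes--Nash equilibrium, pure or mixed, gives the expected payoffs $x(v)$ at almost every $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof consists of five claims. We fix the order drawn at Stage 1.

\medskip\noindent\textbf{Claim 1.} \textit{The lottery is well defined for all permitted bids.}

Put
\[
u_i=\ln\frac{\lambda+\tau+b(P_i)}{\lambda+\tau+b(P_i\setminus i)}\ge0.
\]
The sum of the $u_i$ telescopes. As $b(N)\le1-\tau$, Eq.(\ref{eq:tau}) gives $\sum_iu_i\le\ell$. If $b_i>0$, then $Q_i\ge\tau+b(P_i)$, so $b_i/(\lambda+Q_i)\le1-e^{-u_i}$. By concavity and Eq.(\ref{eq:gamma}),
\[
p\le(1+\gamma)\rho\alpha\,n\big(1-e^{-\ell/n}\big)\le\rho\alpha\ell.
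\]
It follows that
\[
p+r\le(1+\lambda)p+\rho(1-\alpha+\alpha n\tau)\le\rho\big[1+\alpha\big((1+\lambda)\ell-\lambda M\big)\big]=1.
\]
Further, $Q_i\le n\tau+1\le2$, so $p\ge\rho\alpha b_i/(\lambda+2)$. Since $b_i\le1$, Eq.(\ref{eq:gamma}) yields
\[
r_i\ge\rho\alpha b_i\Big(\frac{\lambda}{n(\lambda+2)}+\tau-\gamma\Big)\ge0.
\]
This proves the claim. Limited Liability and Feasibility are now immediate from Stage 4. Local Knowledge holds because the only worth in Eq.(\ref{eq:sincere}) is that of $g|_{T_i}$, which is either empty or a connected network containing $i$.

\medskip\noindent\textbf{Claim 2.} \textit{Say that $i$ passes if every active component of $g|_{P_i}$ has worth at least its quota. Given the bids and full deliveries, the expected net payoff of $i$ is}
\begin{equation}\label{eq:payoff}
\rho\Big(\frac{1-\alpha}{n}+\alpha\tau\Big)+\begin{cases}\rho\alpha b_i&\text{if $i$ passes,}\\-\gamma\rho\alpha b_i&\text{otherwise.}\end{cases}
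\end{equation}
\textit{Smaller deliveries raise no player's payoff.}

The deposit is returned with probability $1-p$, so its expected cost is $\lambda p/n$. Case (b) contributes $r_i$. Case (a) contributes $p_i(\lambda+Q_i)=(1+\gamma)\rho\alpha b_i$ if $i$ passes, and zero otherwise. Adding these terms gives Eq.(\ref{eq:payoff}). A smaller delivery can only make a test fail or reduce the amount divided in Case (b).

\medskip\noindent\textbf{Claim 3.} \textit{Sincere play yields the payoffs in (ii), and nothing is discarded.}

Partition $T_i\setminus i$ into its maximal connected sets, singletons included. Each of them equals $T_j$, where $j$ is its last member in the order. Call these players $j$ the \emph{children} of $i$. Since $g$ is connected, this defines a tree on $N$, rooted at the last player, in which $T_i$ consists of $i$ and her descendants. Define
\[
\mu_i=v(g|_{T_i})-\sum_{j\text{ child of }i}v(g|_{T_j}),\qquad
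\delta_i=w(T_i)-\sum_{j\text{ child of }i}w(T_j).
\]
By component additivity, $\mu_i=v(g|_{P_i})-v(g|_{P_i\setminus i})\ge0$. The function $t\mapsto(t-\tau)^+$ is nondecreasing and superadditive on $[0,\infty)$, and it lies between $t-\tau$ and $t$. Therefore
\begin{equation}\label{eq:delta}
\delta_i\ge0,\qquad \delta_i\ge\mu_i-\tau,\qquad \delta(T_i)=w(T_i),\qquad \delta(N)=1-\tau,
\end{equation}
where the two equalities follow by telescoping in the tree.

By induction along the order, Eq.(\ref{eq:sincere}) and Eq.(\ref{eq:delta}) show that sincere play gives $b=\delta$. An active component of $g|_{P_i}$ equals $g|_{T_j}$, where $j$ is its last member. Its quota is $\tau+w(T_j)=v(g|_{T_j})$, because $w(T_j)>0$. Hence every player passes and all output is paid out. By Eq.(\ref{eq:payoff}), player $i$ obtains
\[
\rho\Big(\frac{1-\alpha}n+\alpha(\tau+\delta_i)\Big)\ge\rho\Big(\frac{1-\alpha}n+\alpha\mu_i\Big),
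\]
with equality if $\tau=0$. Averaging over the orders proves (ii).

\medskip\noindent\textbf{Claim 4.} \textit{The sincere behaviour is collusion-proof.}

Let the members of $S$ bid arbitrarily and the other players bid sincerely. Let $B$ be the set of members of $S$ who make a positive bid and pass. By Claims 2 and 3, it suffices to prove $b(B)\le\delta(S)$.

Take $i\in B$. Her own component is active and can meet its quota, so
\begin{equation}\label{eq:in}
b(T_i)\le w(T_i)=\delta(T_i).
\end{equation}
Let $j\in T_i\setminus S$. Since $j$ precedes $i$ and $b_i>0$, we have $b(P_j)<1-\tau$. The bid of $j$ therefore equals the first term of the minimum in Eq.(\ref{eq:sincere}), and
\begin{equation}\label{eq:out}
b(T_j)\ge w(T_j)=\delta(T_j).
\end{equation}
Let $U_i$ consist of $i$ and those descendants whose tree path to $i$ lies entirely in $S$. Then $T_i\setminus U_i$ is a disjoint union of sets $T_j$ with $j\notin S$. Subtracting Eq.(\ref{eq:out}) for these sets from Eq.(\ref{eq:in}) gives $b(U_i)\le\delta(U_i)$.

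If $U_i$ and $U_{i'}$ have a common member, then one of $i,i'$ lies on the tree path from that member to the other. Hence one of the two sets contains the other. Thus $U=\bigcup_{i\in B}U_i$ is a disjoint union of some of the $U_i$, and $B\subseteq U\subseteq S$. Since $b$ and $\delta$ are nonnegative,
\[
b(B)\le b(U)\le\delta(U)\le\delta(S).
\]
This holds for every order and every realization of the bids, so it also covers randomized deviations. Part (i) follows.

\medskip\noindent\textbf{Claim 5.} \textit{Part (iii) holds.}

Claim 4 with $|S|=1$ shows that sincere bidding is an equilibrium under every prior. If $\alpha=0$, payoffs do not depend on bids. Let $\alpha>0$ and consider any equilibrium. We show by induction along the announced order that $b_i=\delta_i$ almost surely.

Suppose that this holds for the predecessors of $i$. If $T_i=\{i\}$, then $b_i=0=\delta_i$. Otherwise, the active components of $g|_{P_i}$ that do not contain $i$ can meet their quotas. So a positive bid passes exactly when $b(T_i)\le w(T_i)$, that is, when $b_i\le\delta_i$. The payoff in Eq.(\ref{eq:payoff}) does not depend on later bids, and it is uniquely maximized at $b_i=\delta_i$. Player $i$ attains this maximum almost surely by following Eq.(\ref{eq:sincere}), which uses only her own information. Every best reply must therefore satisfy $b_i=\delta_i$ almost surely. This completes the induction and the proof.
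\end{proof}

\begin{remark}
For $\lambda=0$, the first term in Eq.(\ref{eq:payoff}) equals $\rho/n$ for every $\alpha$, including $\alpha=1$. It is a basic income, paid also to superfluous players, and it replaces rewards for claims too small to be worth testing. On a complete network or a star, the mechanism then gives every player at least $1/(1+\ln n)$ of her Myerson payoff. By Theorem~\ref{thm:exact}, an admissible mechanism that pays a fixed multiple of the Myerson value can give at most $2/n$ of it.
\end{remark}

\section{Conclusions}\label{sec:5}
Under our four axioms, component-wise equal division is the only $\alpha$-CEM value that can be paid in full. For fixed $\lambda>0$ and large maximum degree, each unit of weight on the Myerson value adds asymptotically $\Lambda(\lambda)$ to the price, and a mechanism with one bid per player attains this rate. This gives the solidarity parameter of \cite{BGKB} a quantitative basis. In the limit, a designer who must guarantee a fraction $\rho$ can afford precisely those $\alpha\in[0,1]$ with
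\[
\alpha\le\frac{1-\rho}{\rho\,\Lambda(\lambda)}.
\]
The less the players can deposit, the more solidarity is needed.

Our upper bound holds on all connected networks, but the lower bound matches it only asymptotically and in the presence of a player of large degree. We have not determined the price on small networks, or on sparse ones such as paths. The case in which only small coalitions can collude also remains open.

\end{document}
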